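\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem~\ref{thm:main}}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcY}{\mathcal{Y}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\dds}{d^{\ell}_{\mathrm{DS}}}
\newcommand{\muh}{\mu^{\ell}_{\mcH}}
\DeclareMathOperator{\dens}{dens}

\title{A Short Proof that Density is at Most the DS Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal sample complexity bounds for multiclass and list learning rest on one
inequality: the $\ell$-density of a one-inclusion hypergraph is at most the $\ell$-DS
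dimension. Daniely and Shalev-Shwartz (2014) conjectured this for $\ell=1$, up to a
constant. Pabbaraju (2026) proved it for every $\ell$, using a spanning lemma for
multivariate monomials due to Hanneke et al.\ (2026).

We give a self-contained proof of the full inequality in less than a page, with no
spanning lemma. We attach a univariate polynomial to each hypothesis and evaluate it at
the indices of the coordinates. The proof needs only two facts: a homogeneous linear
system with more unknowns than equations has a nonzero solution, and a nonzero polynomial
has no more roots than its degree.
\end{abstract}

\section{Introduction}
\label{sec:intro}

How many labeled examples does it take to learn a classifier from a hypothesis class
$\mcH\subseteq\mcY^\mcX$? With two labels, the VC dimension determines the answer up to a
constant factor \cite{Han16}. With an arbitrary label set, its place is taken by the DS
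dimension $d_{\mathrm{DS}}$, introduced in \cite{DS14} and shown in \cite{BCD22} to
characterize learnability. We now know that in the realizable setting, reaching error
$\varepsilon$ with probability $1-\delta$ takes
\begin{align}
  \label{eqn:rate}
  \Theta\left(\frac{d_{\mathrm{DS}}+\log(1/\delta)}{\varepsilon}\right)
\end{align}
examples. The lower bound appears in \cite{HMZ24}, and the upper bound is due to
\cite{Pab26}.

The upper bound passes through the \emph{maximum density} $\mu_\mcH(n)$ of the
one-inclusion graphs of $\mcH$.\footnote{Definitions are collected in
Section~\ref{sec:preliminaries}.} By \cite{ACSZ23}, a sample of size $n$ suffices for
error $O((\lceil\mu_\mcH(n)\rceil+\log(1/\delta))/n)$. Hence \eqref{eqn:rate} comes down
to the estimate $\mu_\mcH(n)=O(d_{\mathrm{DS}})$, which was conjectured in \cite{DS14}.
For binary classes it has short proofs by induction \cite{HLW94} and by shifting
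\cite{Hau95}, but the general case stayed open for twelve years. It was settled in
\cite{Pab26}, with the best constant, and also for the $\ell$-DS dimension of
\cite{CP23}, which governs learning with lists of $\ell$ labels.

That proof has two stages. The first is the \emph{spanning lemma} of \cite{HMMS26}: on a
class $W\subseteq[k]^n$ of $\ell$-DS dimension $d$, every real function is a combination
of monomials in which at most $d$ variables have degree $\ell$ or more. The lemma is
proved by induction on $n$, starting from multivariate interpolation. Each inductive step
peels off the hypotheses one by one and builds a triangular system of polynomials. The
second stage extracts a basis from these monomials, compares it with a subspace of
functions defined for each direction, and double counts the variables of high degree. The
only other proof we know of is that of \cite{Li26}, which treats $\ell=1$ and sharpens
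the bound to a parity version of the DS dimension. It also proves a spanning statement
and then counts over a basis.

\subsection{Results}
\label{sec:results}

Our contribution is a direct proof of the theorem of \cite{Pab26}, for every list size
and every label space, finite or infinite.

\begin{theorem}[Density is at most DS \cite{Pab26}]
\label{thm:main}
For all integers $\ell,n\ge1$, every class $\mcH\subseteq\mcY^\mcX$ of $\ell$-DS
dimension $\dds$ satisfies $\lceil\muh(n)\rceil\le\dds$.
\end{theorem}

We read the inequality ``density $>d$'' as saying that a certain homogeneous linear
system has more unknowns than equations. We then sum a nonzero solution over as many
coordinates as we can without making it vanish. More than $d$ coordinates must remain,
and the support of the sum witnesses that they are shattered. Thus the argument uses no
spanning lemma, interpolation, peeling order, monomial basis or count over a basis. It
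invokes no earlier result, and is given in full in Section~\ref{sec:main}.

\paragraph{Earlier Ideas.}
Taking a linear dependence and passing to a minimal set of coordinates on which it
survives is the method of Frankl and Pach's proof of the Sauer--Shelah lemma
\cite{FP83}. That weights with vanishing marginals are supported on a witness for
DS shattering is used, over $\mathbb{F}_2$, in \cite{Li26}. For lists we borrow two
devices. Testing an edge $e$ against polynomials of degree less than $\ell$, at a cost of
$\min(|e|,\ell)$ dimensions, comes from \cite{Pab26}. Removing fewer than $\ell$
neighbors with a polynomial that vanishes at their labels comes from the inductive step
of \cite{HMMS26}. What is new is to let the weights be \emph{polynomials whose variable
is the direction}. This puts all $n$ directions into one linear system, and turns the
bound on the size of the shattered set into a count of roots.

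\paragraph{Multiclass and List Learning.}
The sample complexity bounds that \cite{Pab26} derives from Theorem~\ref{thm:main}
follow as before. Their learners use an orientation of the one-inclusion graph with small
outdegree. As a by-product, Section~\ref{sec:learning} reads such an orientation directly
off our linear system.

\section{Proof Sketch}
\label{sec:sketch}

Take $\ell=1$, and let $W\subseteq\mcY^n$ be finite. An edge in direction $i$ is a
maximal subset of $W$ whose members agree outside coordinate $i$. The density of $W$
exceeds $d$ exactly when there are fewer than $(n-d)|W|$ edges, singletons included.
Suppose this is so.

Give each $w\in W$ an unknown polynomial $p_w(t)$ of degree less than $n-d$, and ask that
\[
  \sum_{w\in e}p_w(i)=0\qquad\text{for each $i\in[n]$ and each edge $e$ in direction $i$.}
\]
There are $(n-d)|W|$ unknown coefficients and one equation per edge, so there is a
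nonzero solution. For $I\subseteq[n]$ and a pattern $u$ on $I$, let the \emph{marginal}
$P_u$ be the sum of $p_w$ over all $w$ extending $u$. Take a smallest $I$ that has a
nonzero marginal. Every $j\notin I$ is a root of this marginal, because the sum runs over
whole edges in direction $j$. Hence $n-|I|<n-d$, that is, $|I|>d$. For $j\in I$,
minimality says that the marginals add up to zero along each edge of $W|_I$ in direction
$j$. So every pattern with a nonzero marginal has a $j$-neighbor with a nonzero marginal,
and $I$ is shattered.

For general $\ell$, the only change is that the sums are weighted by polynomials of
degree less than $\ell$ in the labels.

\section{Preliminaries}
\label{sec:preliminaries}

We follow the conventions of \cite{Pab26}, and omit the superscript $\ell$ when $\ell=1$.
For $S=(x_1,\dots,x_n)\in\mcX^n$, put
$\mcH|_S=\{(h(x_1),\dots,h(x_n)):h\in\mcH\}$. For $W\subseteq\mcY^n$ and
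$I\subseteq[n]$, put $w|_I=(w_i)_{i\in I}$ and $W|_I=\{w|_I:w\in W\}$. Two vectors are
\emph{$i$-neighbors} if they differ in coordinate $i$ and nowhere else. We write
$\mcP_{<m}$ for the $m$-dimensional space of real univariate polynomials of degree less
than $m$.

\begin{definition}[$\ell$-DS dimension \cite{DS14,CP23}]
A sequence $S\in\mcX^m$ is \emph{$\ell$-DS shattered} by $\mcH$ if there is a finite
nonempty $F\subseteq\mcH|_S$ such that, for each $i\in[m]$, each member of $F$ has at
least $\ell$ $i$-neighbors in $F$. The \emph{$\ell$-DS dimension} $\dds$ is the supremum
of the lengths of such sequences.
\end{definition}

\begin{definition}[One-inclusion graph \cite{HLW94,RBR06}]
Let $W\subseteq\mcY^n$. For each $i\in[n]$, partition $W$ according to the value of
$w|_{[n]\setminus\{i\}}$, and call the parts the \emph{edges in direction $i$}. The
\emph{one-inclusion graph} of $W$ has vertex set $W$, and its edge set $E$ is the
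disjoint union of these $n$ partitions.
\end{definition}

\begin{definition}[$\ell$-density]
The \emph{$\ell$-density} of a finite nonempty $W\subseteq\mcY^n$ is
\[
  \dens^\ell(W)=\frac{1}{|W|}\sum_{e\in E}\max(|e|-\ell,0).
\]
The \emph{maximum $\ell$-density} $\muh(n)$ is the supremum of $\dens^\ell(W)$ over all
$S\in\mcX^n$ and all finite nonempty $W\subseteq\mcH|_S$.
\end{definition}

\section{Main Structural Result}
\label{sec:main}

\begin{restated}[Density is at most DS]
For all integers $\ell,n\ge1$, every class $\mcH\subseteq\mcY^\mcX$ of $\ell$-DS
dimension $\dds$ satisfies $\lceil\muh(n)\rceil\le\dds$.
\end{restated}

\begin{proof}
We may assume that $d=\dds$ is finite. As $d$ is an integer, a failure of the theorem
gives $S=(x_1,\dots,x_n)$ and a finite nonempty $W\subseteq\mcH|_S$ with
$\dens^\ell(W)>d$. Identify the finitely many labels used in $W$ with distinct real
numbers. Since $\sum_{e\in E}|e|=n|W|$,
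\begin{align}
  \label{eqn:count}
  \sum_{e\in E}\min(|e|,\ell)=\bigl(n-\dens^\ell(W)\bigr)|W|<(n-d)|W|.
\end{align}

\medskip\noindent\textbf{Step 1: Solve a linear system.}
There are polynomials $p_w\in\mcP_{<n-d}$, one for each $w\in W$ and not all zero, such
that for every $i\in[n]$ and every edge $e$ in direction $i$,
\begin{align}
  \label{eqn:system}
  \sum_{w\in e}q(w_i)\,p_w(i)=0\qquad\text{for all }q\in\mcP_{<\ell}.
\end{align}
Indeed, the vectors $(q(w_i))_{w\in e}$ form a space of dimension at most
$\min(|e|,\ell)$, so $e$ imposes at most that many homogeneous linear equations on the
$(n-d)|W|$ coefficients of the $p_w$. By \eqref{eqn:count}, the unknowns outnumber the
equations.

\medskip\noindent\textbf{Step 2: Take a minimal nonzero marginal.}
Given $I\subseteq[n]$ and a polynomial $q_i\in\mcP_{<\ell}$ for each $i\notin I$, define
\begin{align}
  \label{eqn:marginal}
  P_u(t)=\sum_{w\in W:\ w|_I=u}p_w(t)\prod_{i\notin I}q_i(w_i)
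  \qquad\text{for }u\in W|_I,
\end{align}
and let $F=\{u\in W|_I:P_u\text{ is not the zero polynomial}\}$. For $I=[n]$ we have
$P_w=p_w$, so $F\neq\emptyset$. Among all choices of $I$ and $(q_i)_{i\notin I}$ with
$F\neq\emptyset$, fix one with $|I|$ smallest.

\medskip\noindent\textbf{Step 3: $I$ is large.}
Let $u\in F$ and $j\notin I$. The sum \eqref{eqn:marginal} runs over a disjoint union of
edges in direction $j$. On each of them the factors $q_i(w_i)$ with $i\neq j$ are
constant, so \eqref{eqn:system} with $q=q_j$ gives $P_u(j)=0$. Thus the nonzero
polynomial $P_u\in\mcP_{<n-d}$ has at least $n-|I|$ roots, and so $|I|>d$.

\medskip\noindent\textbf{Step 4: $I$ is shattered.}
Let $u\in F$ and $j\in I$, and let $N$ be the set of $j$-neighbors of $u$ in $F$. Suppose
that $|N|<\ell$. Then $q_j(y)=\prod_{v\in N}(y-v_j)$ lies in $\mcP_{<\ell}$. Use this
$q_j$, together with the $q_i$ already chosen, to form \eqref{eqn:marginal} for the set
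$J=I\setminus\{j\}$ and the pattern $u|_J$. Grouping the terms by $v=w|_I$, we get
\[
  \sum_{v\in W|_I:\ v|_J=u|_J}q_j(v_j)\,P_v\;=\;q_j(u_j)\,P_u\;\neq\;0,
\]
because each $v\neq u$ in this sum either lies in $N$, so that $q_j(v_j)=0$, or lies
outside $F$, so that $P_v=0$. This contradicts the minimality of $|I|$, and therefore
$|N|\ge\ell$.

\medskip
Hence $F$ witnesses that $\mcH$ $\ell$-DS shatters $(x_i)_{i\in I}$, which is impossible
as $|I|>d$.
\end{proof}

\section{Learning Results}
\label{sec:learning}

The proof of Theorem~\ref{thm:main} is now complete, and we record one by-product. An
\emph{$\ell$-list orientation} assigns each edge to at most $\ell$ of its vertices. The
\emph{outdegree} of a vertex is the number of edges that contain it but are not assigned
to it. This equals the number of leave-one-out mistakes of the associated predictor when
that vertex is the true labeling. In \cite{Pab26}, the next statement is obtained by
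combining Theorem~\ref{thm:main} with an orientation lemma from \cite{HMMS26}. Our system
gives it directly.

\begin{corollary}[Small outdegree]
If $W\subseteq\mcY^n$ is finite, nonempty and has $\ell$-DS dimension $d$, then its
one-inclusion graph has an $\ell$-list orientation with all outdegrees at most $d$.
\end{corollary}

\begin{proof}
Each vertex lies in $n$ edges, so we may assume $n>d$. Write \eqref{eqn:system} as a
matrix with $\ell$ rows per edge, for $q=1,y,\dots,y^{\ell-1}$, and a block $C_w$ of
$n-d$ columns per vertex $w$, for the coefficients of $p_w$. Steps 2--4 turn any nonzero
solution into a shattered set of size greater than $d$. Hence the columns are
independent, and some set of rows forms a nonsingular square matrix $M$. By the Laplace
expansion of $\det M$ along the column blocks, these rows can be partitioned into sets
$R_w$ of size $n-d$ such that every submatrix $M[R_w,C_w]$ is nonsingular.

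On the columns $C_w$, the rows of an edge $e$ in direction $i$ are all multiples of
$(1,i,\dots,i^{n-d-1})$, and they vanish if $w\notin e$. So the rows in $R_w$ come from
$n-d$ distinct edges containing $w$. Assign these edges to $w$, which leaves $w$ with
outdegree $d$. An edge has only $\ell$ rows, so it is assigned to at most $\ell$
vertices.
\end{proof}

\section{Concluding Thoughts}
\label{sec:conclusion}

Both \cite{HMMS26} and \cite{Pab26} contrast their algebraic arguments with the
combinatorial ones available for two labels. Our proof uses much less algebra, but it is
still algebraic: the witness $F$ is determined by which of the sums
\eqref{eqn:marginal} cancel. We do not know a purely combinatorial proof of
Theorem~\ref{thm:main}.

\end{document}
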